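# Differential games with asymmetric information and limited recall of the random draws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-player zero-sum differential game with bounded Lipschitz data, finitely many independent types on each side and no Isaacs condition, played along time partitions whose mesh tends to zero. Player 1 knows his type and the past control of his opponent, and he may randomise at every stage. He does not observe the state and has limited recall of his own past draws.

If he recalls no draw, or only those made in a vanishing time window, the best cost he can guarantee has a limit. We characterise it by a finite system of obstacle problems indexed by the sets of his types. If he can store $b$ bits written before the game starts, he loses at most $O(b^{-1/2})$ with respect to the value of the unrestricted game. This rate is optimal in the worst case, already with two types and an uninformed opponent. If the $b$ bits can be rewritten, the loss is exponentially small in $b$, and in one explicit game it decays no faster than exponentially.

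**Key words.** zero-sum differential game; asymmetric information; Isaacs' condition; imperfect recall; obstacle problem; finite memory

## 1 Introduction

Two players control the system

$$\dot X_s=f(X_s,u_s,v_s),\quad s\in[0,T],\qquad X_0=x\in\mathbf R^d,$$

through controls with values in compact metric spaces $U$ and $V$. The game runs as follows.

- A type $i\in\{1,\dots,I\}$ and a type $j\in\{1,\dots,J\}$ are drawn independently, with known laws $p$ and $q$. Player 1 learns $i$ and Player 2 learns $j$.
- At each point of a partition $\pi$ of $[0,T]$, each player sees the past control of the other, makes a private random draw, and chooses his control up to the next point.
- Player 1 pays $g_{ij}(X_T)$ to Player 2.

Such games go back to Aumann and Maschler [AM] and Mertens and Zamir [MZ] in discrete time, and to Cardaliaguet [C1] in continuous time. Buckdahn, Li and Quincampoix [BLQ] showed that randomising along a partition removes the need for Isaacs' condition under complete information. Buckdahn, Quincampoix, Rainer and Xu [BQRX] proved that the game above has a limit value $\mathbf V$ as the mesh $|\pi|$ tends to zero. It is the dual solution of the Hamilton–Jacobi–Isaacs equation with Hamiltonian

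$$H(x,\xi)=\min_{\mu\in\mathcal P(U)}\max_{\nu\in\mathcal P(V)}\int_{U\times V}\xi\cdot f(x,u,v)\,\mu(du)\nu(dv).$$

In [BQRX] the draws serve two purposes: they replace Isaacs' condition and they conceal information. A strategy may use all the draws made since the start, and Remark 2.2 of that paper explains that its dynamic programming argument needs this memory. We ask how much of it the player himself needs. A player who forgets his draws also loses track of his own past actions and of the state, so Kuhn's theorem [K] does not apply.

We obtain three answers, for bounded Lipschitz data. In all of them Player 2 is unrestricted, and Player 1 retains the whole past control of Player 2.

*No memory* (Theorem 4.1). Suppose Player 1 recalls only the draws of the last $\tau$ units of time. As $|\pi|+\tau\to0$, the best cost he can guarantee converges to

$$\mathbf W_0=\min_{z\in Z}\{q\cdot z+\Phi_{\{1,\dots,I\}}(0,x,z)\}.\tag{1.1}$$

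Here $Z=[-L,L]^J$, where $L$ bounds the costs. The functions $\Phi_S$, indexed by the nonempty sets $S$ of his types, form the unique solution of

$$\begin{cases}\min\{\partial_t\Phi_S+H(x,D_x\Phi_S),\ (\mathcal M\Phi)_S-\Phi_S\}=0,\\[2pt] \Phi_S(T,x,z)=\max_j\big(\sum_{i\in S}p_ig_{ij}(x)-z_j\big),\end{cases}\tag{1.2}$$

where $z\in\mathbf R^J$ and

$$(\mathcal M\Phi)_S(t,x,z)=\min_{\emptyset\ne S'\subsetneq S,\ z'\in Z}\{\Phi_{S'}(t,x,z')+\Phi_{S\setminus S'}(t,x,z-z')\}.$$

For a singleton $S$ the obstacle is $+\infty$. Thus the two purposes of randomness separate. Forgotten draws still produce the mixed Hamiltonian, but information can only be released by deterministic splittings of the set of types.

*A seed* (Theorem 6.1). With $b$ bits written before the start, the limit loss is at most $C\sqrt{\log(I+J)/b}$. For every $b$ there is a game, with $I=2$, $J=1$, $d=3$ and bounds on the data independent of $b$, in which it is at least $c/\sqrt b$. A single game achieves this for all $b$ up to a factor $\log^2 b$.

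*A register* (Theorem 7.1). With $b$ rewritable bits, the limit loss is at most $C\,2^{-b/(3(d+I+J))}$, and in one fixed game it is at least $c\,8^{-b}$.

So, in the worst case, accuracy $\varepsilon$ costs of the order of $\varepsilon^{-2}$ write-once bits, but only of the order of $\log(1/\varepsilon)$ rewritable ones.

The closest result we know is that of Cardaliaguet, Jimenez and Quincampoix [CJQ]. In a game with private information on the initial state, they show that pure strategies suffice when this information has no atoms, so that it can act as an infinite seed. Our results describe what happens with a finite seed or with none. The bounded entropy models of [NO, GV] restrict the randomness that a player consumes, in repeated games with complete information. Here consumption is free and only storage is counted. Memory bounds for stochastic games are studied in [HIN], and the cost of imperfect recall in finite games in [BTASC]. To our knowledge, neither the characterisation (1.1)–(1.2) nor the rates above were known.

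Our upper bounds use established devices: the guide of Krasovskii and Subbotin [KS], the splitting of [AM], and the dual variables of De Meyer [DM]. Related time-discrete constructions of strategies appear in [C2, S, GXR]. The lower bounds need different arguments.

Section 2 fixes the model. Section 3 solves (1.2), and Section 4 identifies it with the game without memory. Section 5 constructs strategies with few random choices. Sections 6 and 7 treat seeds and registers, and Section 8 treats unknown dynamics.

## 2 Settings of the game

We assume throughout:

**(A)** The map $f:\mathbf R^d\times U\times V\to\mathbf R^d$ is continuous. The maps $f$ and $g_{ij}$ are bounded by $L$ and $L$-Lipschitz in $x$.

The letter $C$ denotes constants depending only on $L$ and $T$, and $\Lambda=Le^{LT}$. We write $f(x,\mu,\nu)$ for the integral of $f(x,\cdot,\cdot)$ against $\mu\otimes\nu$. By the minimax theorem, the min and the max in $H$ commute. We use the Euclidean norm on $\mathbf R^d$ and the $\ell^1$ norm on $\mathbf R^I$. Inequalities between vectors are componentwise, $\mathbf 1=(1,\dots,1)$, and $\Delta(I)$ is the simplex.

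Controls are measurable maps, with the topology of convergence in measure. Let $\pi=\{0=t_0<t_1<\dots<T\}$, and call $[t_{l-1},t_l)$ the $l$-th *cell*. Player 1 has independent uniform draws $\zeta_0,\zeta_1,\dots$ on $[0,1]$. Player 2 has an independent sequence of his own.

**Definition 2.1** (Strategies). A strategy of Player 1 gives his control on the $l$-th cell as a Borel function of $\zeta_0,\dots,\zeta_l$ and $v|_{[0,t_{l-1}]}$. Strategies of Player 2 are defined symmetrically.

These are the strategies of [BQRX]; the extra draw $\zeta_0$ adds nothing, since it can be extracted from $\zeta_1$. A pair $(\alpha,\beta)$ determines the controls cell by cell, and hence a trajectory $X^{\alpha,\beta}$.

**Definition 2.2** (Limited recall). A strategy of Player 1

1. has *window* $\tau\ge0$ if on the $l$-th cell it uses only the draws $\zeta_{l'}$ with $1\le l'\le l$ and $t_{l-1}-t_{l'-1}\le\tau$. It is *memoryless* if $\tau=0$;
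2. has a *$b$-bit register* if there are $\kappa_0,\kappa_1,\ldots\in\{0,1\}^b$ such that $\kappa_0$ is a Borel function of $\zeta_0$, and both $\kappa_l$ and the control on the $l$-th cell are Borel functions of $(\kappa_{l-1},\zeta_l,v|_{[0,t_{l-1}]})$;
3. has a *$b$-bit seed* if, in addition, $\kappa_l=\kappa_0$ for all $l$.

The upper value is

$$W^\pi=\inf_{(\alpha_i)}\sup_{(\beta_j)}\sum_{i,j}p_iq_j\,E\big[g_{ij}(X_T^{\alpha_i,\beta_j})\big].$$

Restricting every $\alpha_i$ to one of the three classes defines $W^\pi_{\mathrm{win}(\tau)}$, $W^\pi_{\mathrm{reg}(b)}$ and $W^\pi_{\mathrm{seed}(b)}$. All three are at least $W^\pi$. By Fubini's theorem, the suprema may be taken over nonrandom $\beta_j$.

We use the following part of [BQRX, Theorem 6.1 and Lemma 3.1].

**Theorem 2.1** ([BQRX]). *There is a Lipschitz function $\mathbf V(t,x,p,q)$, convex in $p$ and concave in $q$, with the following properties.*

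- *$W^\pi\to\mathbf V(0,x,p,q)$ as $|\pi|\to0$, and the lower value has the same limit.*
- *$\mathbf V$ is $C$-Lipschitz in $(t,x)$, and $\mathbf V(T,x,p,q)=\sum p_iq_jg_{ij}(x)$.*
- *Let $\hat p\in\mathbf R^I$, $q\in\Delta(J)$ and $\Theta(t,x)=\min_p\{\mathbf V(t,x,p,q)-\hat p\cdot p\}$. If $\varphi$ is $C^1$ and $\Theta-\varphi$ has a local minimum at $(t,x)$ with $t<T$, then $\partial_t\varphi+H(x,D\varphi)\le0$ at that point.*

When the initial data are clear we write $\mathbf V$ for $\mathbf V(0,x,p,q)$.

Our strategies work on a coarser grid. Given $K\ge1$, put $h=T/K$ and assume $|\pi|<h$. Let $r_k$ be the first point of $\pi$ with $r_k\ge kh$. The $k$-th *block* is $[r_k,r_{k+1})$, and $\nu_k\in\mathcal P(V)$ is the normalised occupation measure of $v$ on it.

We split each $\zeta_l$ into two independent uniform variables, an *action part* and a *signal part*. Player 1 *plays $\mu$* on a block if on each of its cells he uses a constant action of law $\mu$, generated by the action part of the current draw.

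**Lemma 2.1** (Guide). *Suppose that Player 1 plays $\mu_k$ on the $k$-th block. Suppose that $\mu_k$ and a point $y_k$ are functions of $v|_{[0,r_k]}$, of $\zeta_0$ and of the signal parts drawn up to time $r_k$. If $y_0=x$ and*

$$|y_{k+1}-y_k-hf(y_k,\mu_k,\nu_k)|\le\delta,$$

*then, against every $\beta$,*

$$E|X_T-y_K|\le C\big(h+K\delta+K\sqrt{|\pi|}\big).$$

**Proof.** On each cell, $v$ is independent of the current action part. Hence

$$\int_{r_k}^{r_{k+1}}\big(f(y_k,u_s,v_s)-f(y_k,\mu_k,v_s)\big)ds$$

is a sum of martingale differences, each bounded by $2L$ times the length of its cell. Its $L^2$ norm is at most $C\sqrt{|\pi|}$. The length of the block is within $|\pi|$ of $h$. So $e_k=E|X_{r_k}-y_k|$ satisfies

$$e_{k+1}\le(1+2Lh)e_k+4L^2h^2+\delta+C\sqrt{|\pi|},$$

and the result follows by iteration. $\Box$

## 3 A system of obstacle problems

Fix $p$ and put $p(S)=\sum_{i\in S}p_i$. A *solution* of (1.2) is a family of Lipschitz functions $\Phi_S$ on $[0,T]\times\mathbf R^d\times\mathbf R^J$ which, for each $z$, are bounded and solve (1.2) in the viscosity sense. The sign convention is that of Theorem 2.1.

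We approximate (1.2) from the point of view of each player. Let

$$\mathcal T^+\varphi(y)=\min_\mu\max_\nu\varphi(y+hf(y,\mu,\nu)),\qquad \mathcal T^-\varphi(y)=\max_\nu\min_\mu\varphi(y+hf(y,\mu,\nu)).$$

Let $\Phi^\pm_{S,K}$ be the terminal datum in (1.2). By induction on $|S|$ and backward induction on $k$, define

$$\Phi^\pm_{S,k}=\min\{\mathcal T^\pm\Phi^\pm_{S,k+1},\ (\mathcal M\Phi^\pm_{\cdot,k})_S\}.\tag{3.1}$$

The operators $\mathcal T^\pm$ act on the variable $y$, with $z$ fixed.

**Lemma 3.1.** *The function $\Phi^\pm_{S,k}(y,z)$ is $\Lambda p(S)$-Lipschitz in $y$. It is nonincreasing in $z$, and adding $c\mathbf 1$ to $z$ decreases it by $c$. Moreover,*

$$\Phi^\pm_{S,k}\le(\mathcal M\Phi^\pm_{\cdot,k})_S,\qquad |\Phi^\pm_{S,k}-\max_j(-z_j)|\le Lp(S),\qquad|\Phi^\pm_{S,k}-\Phi^\pm_{S,k+1}|\le L\Lambda p(S)h.$$

**Proof.** The first inequality holds for $k<K$ by definition, and for $k=K$ because the maximum is subadditive.

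The operators $\mathcal T^\pm$ are monotone, commute with constants, and multiply Lipschitz constants by at most $1+Lh$. Since also $p(S)=p(S')+p(S\setminus S')$, induction gives every assertion but the last.

For the last one, note that $|\mathcal T^\pm\Phi^\pm_{S,k+1}-\Phi^\pm_{S,k+1}|\le L\Lambda p(S)h$. By induction on $|S|$, the obstacle at step $k$ is at least the obstacle at step $k+1$ minus $L\Lambda p(S)h$. The obstacle at step $k+1$ is at least $\Phi^\pm_{S,k+1}$. Now use (3.1). $\Box$

**Proposition 3.1.** *System (1.2) has a unique solution. Both schemes converge to it locally uniformly as $K\to\infty$.*

**Proof.** We argue by induction on $|S|$. The obstacle for $S$ involves only smaller sets, and $Z$ is compact. So the discrete obstacles converge locally uniformly to the Lipschitz function $(\mathcal M\Phi)_S$.

By Lemma 3.1 and the Arzelà–Ascoli theorem, the functions $\Phi^\pm_{S,k}$, interpolated in time, have Lipschitz limit points. The schemes are monotone. For $C^1$ functions $\varphi$, both $(\mathcal T^+\varphi-\varphi)/h$ and $(\mathcal T^-\varphi-\varphi)/h$ converge locally uniformly to $H(\cdot,D\varphi)$, because the min and the max in $H$ commute. By the argument of [BS], every limit point solves the obstacle problem for $S$.

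Finally,

$$|H(x,\xi)-H(x',\xi')|\le L|\xi||x-x'|+L|\xi-\xi'|.$$

For such a Hamiltonian and a given bounded Lipschitz obstacle, the usual comparison principle [CIL] gives at most one bounded Lipschitz solution. $\Box$

## 4 The limit without memory

Let $\mathbf W_0$ be defined by (1.1). We first construct a strategy for Player 1.

**Lemma 4.1.** $\limsup_{|\pi|\to0}W^\pi_{\mathrm{win}(0)}\le\mathbf W_0$.

**Proof.** Fix $K$ and $z^0\in Z$. Type $i$ maintains a triple $(S,y,z)$ with $i\in S$, starting from $(\{1,\dots,I\},x,z^0)$. On the $k$-th block he proceeds as follows.

- As long as $\Phi^+_{S,k}(y,z)$ equals the obstacle, he takes a minimising pair $(S',z')$. He replaces $(S,z)$ by $(S',z')$ or by $(S\setminus S',z-z')$, according to which set contains $i$.
- He then plays a $\mu$ attaining $\mathcal T^+\Phi^+_{S,k+1}(\cdot,z)(y)$.
- At the end of the block he replaces $y$ by $y+hf(y,\mu,\nu_k)$.

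All types use the same Borel selections of minimisers. The triple is a function of $i$ and of the past of $v$, so the strategy is memoryless.

Fix $\beta$ and all the draws. Types that share a triple have produced the same control, and so they face the same $\nu_k$. Let $y^i_K$ be the final guide of type $i$. Backward induction along (3.1) shows that every triple occurring at step $k$ satisfies

$$\max_j\Big(\sum_{i\in S}p_ig_{ij}(y_K^i)-z_j\Big)\le\Phi^+_{S,k}(y,z).$$

Apply this to the initial triple and to each $\beta_j$. By Lemma 2.1, the cost is at most

$$q\cdot z^0+\Phi^+_{\{1,\dots,I\},0}(x,z^0)+C\big(h+K\sqrt{|\pi|}\big).$$

Let $|\pi|\to0$, then $K\to\infty$, and minimise over $z^0$. $\Box$

For the converse, fix strategies $(\alpha_i)$ with window $\tau$. Let $v$ be a deterministic control. Let $\mu^{i,v}_s$ be the law of $u_s=\alpha_i(v)(s)$, for a jointly measurable version of this process. Define the *mean path* $x^{i,v}$ by

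$$\dot x_s=f(x_s,\mu_s^{i,v},v_s),\qquad x_0=x.$$

On each cell, $\mu^{i,v}$ depends only on the values of $v$ before that cell.

**Lemma 4.2.** *For all $i$, $v$ and $t$, $\ E|X_t^{\alpha_i,v}-x_t^{i,v}|\le C\sqrt{\tau+|\pi|}$.*

**Proof.** The variables $u_s$ and $u_{s'}$ use disjoint sets of draws when $|s-s'|\ge\tau+|\pi|$. Therefore

$$E\Big|\int_0^t\big(f(x^{i,v}_s,u_s,v_s)-f(x^{i,v}_s,\mu^{i,v}_s,v_s)\big)ds\Big|^2\le2L^2T(\tau+|\pi|).$$

Gronwall's lemma concludes the proof. $\Box$

Player 2 can thus tell two types apart once their mean paths separate. Until then he will treat them as one type, ignoring any weaker statistical evidence.

**Lemma 4.3.** $\liminf_{|\pi|+\tau\to0}W^\pi_{\mathrm{win}(\tau)}\ge\mathbf W_0$.

**Proof.** Fix $K$, put $\eta=h^2$, and assume $|\pi|<\min(h,h^2)$.

*Step 1. Admissible families.* Let $\bar v$ be a control on $[0,r_k]$. A family of controls $(v^i)_{i\in S}$ is *admissible after $(k,\bar v)$* if each $v^i$ extends $\bar v$ and, for $k\le n<K$,

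$$\max_{l\le n}\big|x^{i,v^i}_{r_l}-x^{i',v^{i'}}_{r_l}\big|\le\eta\quad\Longrightarrow\quad v^i=v^{i'}\text{ on the $n$-th block}.$$

A family of identical extensions is admissible. Define $a(S,k,\bar v)\in Z$ by

$$a_j(S,k,\bar v)=\sup\sum_{i\in S}p_ig_{ij}\big(x_T^{i,v^i}\big),$$

where the supremum is over admissible families.

Join two types of $S$ by an edge if their mean paths against $\bar v$ are within $\eta$ at time $r_k$. The *components* of $S$ at $(k,\bar v)$ are the components of this graph.

Let $\bar v'$ extend $\bar v$ to $[0,r_{k+1}]$, and let $S_1,\dots,S_m$ be the components of $S$ at $(k+1,\bar v')$. Families on the sets $S_\ell$ that are admissible after $(k+1,\bar v')$ together form a family admissible after $(k,\bar v)$. Hence

$$a(S,k,\bar v)\ge\sum_\ell a(S_\ell,k+1,\bar v').\tag{4.1}$$

*Step 2. Comparison with the scheme.* Put $c_1=\Lambda(4L^2+L)h^2$ and $c_2=\Lambda(I\eta+4Lh)$. We claim that, if $S$ is connected at $(k,\bar v)$ and $i_0\in S$, then

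$$\Phi^-_{S,k}\big(x^{i_0,\bar v}_{r_k},a(S,k,\bar v)\big)\le p(S)\big[(K-k)c_1+|S|c_2\big].\tag{4.2}$$

For $k=K$ this holds because the mean paths are within $I\eta$ of each other.

Let $k<K$. Write $y=x^{i_0,\bar v}_{r_k}$ and $a=a(S,k,\bar v)$, and let $\nu$ attain $\mathcal T^-\Phi^-_{S,k+1}(\cdot,a)(y)$. We extend $\bar v$ to a control $\bar v'$ on $[0,r_{k+1}]$, one cell at a time.

On each new cell, the laws $\mu_s=\mu_s^{i_0,\bar v'}$ are already determined. A bounded measurable map with compact values in $\mathbf R^d$ has the same set-valued integral as its convex hull [A]. Together with measurable selection, this lets us choose $\bar v'$ on the cell so that

$$\int f(y,\mu_s,\bar v'_s)\,ds=\int f(y,\mu_s,\nu)\,ds .$$

Let $\bar\mu$ be the time average of $\mu_s$ over the block. Then $y'=x^{i_0,\bar v'}_{r_{k+1}}$ is within $(4L^2+L)h^2$ of $y+hf(y,\bar\mu,\nu)$. By (3.1) and the choice of $\nu$,

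$$\Phi^-_{S,k}(y,a)\le\Phi^-_{S,k+1}(y',a)+p(S)c_1 .$$

If $S$ is still connected at $(k+1,\bar v')$, then (4.2) follows from (4.1), monotonicity in $z$ and the induction hypothesis.

Otherwise, (4.1) and repeated use of the obstacle inequality give

$$\Phi^-_{S,k+1}(y',a)\le\sum_\ell\Phi^-_{S_\ell,k+1}\big(y',a(S_\ell,k+1,\bar v')\big).$$

At time $r_{k+1}$, every mean path of a type in $S$ is within $I\eta+4Lh$ of $y'$. Replacing $y'$ in the $\ell$-th term by the position of a type in $S_\ell$ therefore costs at most $p(S_\ell)c_2$. Since $|S_\ell|\le|S|-1$, the induction hypothesis again gives (4.2).

*Step 3. The reply of Player 2.* Let $(v^i)_{i\le I}$ be admissible from time $0$. Player 2 can compute the state from the past controls. At time $r_n$ he selects the first index $i'$ minimising

$$\max_{l\le n}\big|X_{r_l}-x^{i',v^{i'}}_{r_l}\big|,$$

and he uses $v^{i'}$ on the $n$-th block. Call this strategy $\beta$.

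Suppose that the type is $i$, and consider the event

$$\big|X^{\alpha_i,v^i}_{r_l}-x^{i,v^i}_{r_l}\big|\le\eta/2\quad\text{for all }l\le K.$$

On this event, by induction on $n$, the selected mean path is within $\eta$ of that of $i$ at $r_0,\dots,r_n$. By admissibility, $\beta$ then produces exactly $v^i$. By Lemma 4.2, the event fails with probability at most $CK\eta^{-1}\sqrt{\tau+|\pi|}$. Thus

$$E\,g_{ij}(X_T^{\alpha_i,\beta})\ge g_{ij}(x_T^{i,v^i})-o(1)$$

as $|\pi|+\tau\to0$, uniformly in $(\alpha_i)$ and in the family.

Each type $j$ of Player 2 chooses his own family. So Player 2 obtains at least $q\cdot a-o(1)$, where $a\in Z$ is the vector of Step 1 for the full set of types at time $0$. That set is connected at time $0$, and (4.2) yields

$$q\cdot a\ge\min_{z\in Z}\{q\cdot z+\Phi^-_{\{1,\dots,I\},0}(x,z)\}-Kc_1-Ic_2 .$$

Let $|\pi|+\tau\to0$, then $K\to\infty$, and use Proposition 3.1. $\Box$

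A memoryless strategy has window $\tau$ for every $\tau$. Lemmas 4.1 and 4.3 therefore give our first main result.

**Theorem 4.1** (No memory). *Under (A), $W^\pi_{\mathrm{win}(\tau)}\to\mathbf W_0$ as $|\pi|+\tau\to0$, where $\mathbf W_0$ is given by (1.1) and the unique solution of (1.2).*

**Remark 4.1.** If $J=1$, then $\Phi_S(t,x,z)=\Phi_S(t,x,0)-z$, and the variable $z$ can be dropped. If also $I=1$, there is no obstacle and $\mathbf W_0=\mathbf V$. Under complete information, forgetting costs nothing.

**Remark 4.2.** Let $J=1$, $d=I$, $x=0$, let $f$ be independent of $x$, and let $g_i(x)=x_i$ on the reachable set. This is the model of [AM]. Scheme (3.1) is then solved by affine functions, and

$$\mathbf W_0=T\min\sum_\ell H(p\mathbf 1_{S_\ell}).$$

The minimum is over all partitions $(S_\ell)$ of the set of types, and $p\mathbf 1_S$ is $p$ with its coordinates outside $S$ set to zero. This finite minimum replaces the convex envelope in the Aumann–Maschler formula.

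## 5 Convexity and finite splitting strategies

We now construct strategies that make only $K$ random choices which must be remembered, each among at most $I+J$ signals.

Fix the initial point $x$. We may assume that $f$ and the $g_{ij}$ are periodic in each coordinate. Indeed, we can compose them, coordinate by coordinate, with a periodic 1-Lipschitz map equal to the identity on a large cube around $x$. This changes neither $L$ nor the game started from $x$.

Let $Q=\{(p,z)\in\mathbf R_+^I\times\mathbf R^J:|z_j|\le L|p|\text{ for all }j\}$. Define cones in $Q$ by

$$\mathcal C_K(y)=\Big\{(p,z)\in Q:z_j\ge\sum_ip_ig_{ij}(y)\text{ for all }j\Big\},$$

$$\mathcal D_k(y)=\bigcup_\mu\bigcap_\nu\mathcal C_{k+1}(y+hf(y,\mu,\nu)),\qquad\mathcal C_k(y)=\operatorname{conv}\mathcal D_k(y).$$

They contain every point $(p,L|p|\mathbf 1)$. They have closed graphs in $y$, by compactness of $\mathcal P(U)$ and Carathéodory's theorem. The vector $z$ lists the costs that Player 1 promises not to exceed against the various types $j$.

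**Lemma 5.1.** *Let $(p,z)\in\mathcal C_k(y)$.*

*(i) If $z'\ge z$ and $(p,z')\in Q$, then $(p,z')\in\mathcal C_k(y)$.*

*(ii) For all $y'$ and $p'\in\mathbf R^I_+$, there is $z'$ such that $(p',z')\in\mathcal C_k(y')$ and*

$$z'\le z+\big(\Lambda|p||y-y'|+L|p-p'|\big)\mathbf 1 .$$

**Proof.** We use backward induction, with $L(1+Lh)^{K-k}$ in place of $\Lambda$. The case $k=K$ is clear.

Both properties pass from $\mathcal C_{k+1}$ to $\mathcal D_k$. For (ii), keep the same $\mu$, take the componentwise supremum of the vectors obtained for the different $\nu$, and apply (i).

An element of $\mathcal C_k(y)$ is a finite sum of elements $(p^s,z^s)$ of $\mathcal D_k(y)$. For (i), distribute the increase of $z$ among the $z^s$, which is possible because $\sum_s L|p^s|=L|p|$. For (ii), split each coordinate $p'_i$ in the same proportions as $p_i$, or arbitrarily if $p_i=0$. This gives $p'=\sum_s p'^s$ with $\sum_s|p^s-p'^s|=|p-p'|$. Apply (ii) to each term and add. $\Box$

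For $p\in\Delta(I)$ and $q\in\Delta(J)$, put

$$w_k(y,p,q)=\min\{q\cdot z:(p,z)\in\mathcal C_k(y)\}.$$

This function is Lipschitz, convex in $p$ and concave in $q$. We have $w_K=\mathbf V(T,\cdot)$, and backward induction gives $w_k\le w_K+L^2(T-kh)$.

The next estimate combines the comparison argument of [C1] with the error analysis of [CL].

**Lemma 5.2.** $w_0\le\mathbf V(0,\cdot)+C\sqrt h$.

**Proof.** Let $\eta=\sqrt h$, and let $\sigma>0$ be chosen below. By periodicity, the function

$$w_k(y,p,q)-\mathbf V(s,y',p,q)-\frac{|y-y'|^2+(kh-s)^2}{2\eta}-\sigma(T-kh)$$

attains its maximum, at a point that we denote by $(k,s,y,y',p,q)$. Since $\mathbf V$ is $C$-Lipschitz in $(t,x)$, we have $|y-y'|+|kh-s|\le C\eta$. If $k=K$ or $s=T$, the maximum is therefore at most $C\eta$.

Suppose that $k<K$ and $s<T$. Put $\xi=(y-y')/\eta$ and $\theta=(kh-s)/\eta$.

Let $\hat p$ be a subgradient of $w_k(y,\cdot,q)$ at $p$, and form $\Theta$ as in Theorem 2.1. Maximality in $(s,y',p)$ shows that $\Theta$ plus the quadratic penalty has a minimum at $(s,y')$. Hence $\theta+H(y',\xi)\le0$, and so $\theta+H(y,\xi)\le C\eta$.

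Let $\mu$ attain $H(y,\xi)$, and let $\hat z$ be a supergradient of $\mathbf V(s,y',p,\cdot)$ at $q$. Take any $\nu$ and put $y_\nu=y+hf(y,\mu,\nu)$. Maximality in $(k,y,q)$ gives, for all $q'\in\Delta(J)$,

$$w_{k+1}(y_\nu,p,q')\le w_k(y,p,q)+\hat z\cdot(q'-q)+h\big(\theta+H(y,\xi)\big)+\frac{(1+L^2)h^2}{2\eta}-\sigma h .$$

Choose $\sigma=C\eta$ with $C$ large enough. The right side is then at most $q'\cdot z^\circ$, where

$$z^\circ=\hat z+\big(w_k(y,p,q)-\hat z\cdot q-\eta h\big)\mathbf 1 .$$

By the minimax theorem, $\mathcal C_{k+1}(y_\nu)$ contains a point $(p,z)$ with $z\le z^\circ$. By Lemma 5.1(i), it contains $(p,\min(z^\circ,L\mathbf 1))$. This point does not depend on $\nu$, so it belongs to $\mathcal C_k(y)$. Hence

$$w_k(y,p,q)\le q\cdot z^\circ=w_k(y,p,q)-\eta h,$$

a contradiction. The maximum is thus at most $C\eta$. Evaluating at $k=0$, $s=0$, $y=y'$ proves the lemma. $\Box$

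**Proposition 5.1.** *There is a constant $C$ such that, for all $K\ge1$:*

*(i) if $2^b\ge(CK^{3/2})^{d+I+J}$, then $\limsup_{|\pi|\to0}W^\pi_{\mathrm{reg}(b)}\le\mathbf V+CK^{-1/2}$;*

*(ii) for every $b$, $\ \limsup_{|\pi|\to0}W^\pi_{\mathrm{seed}(b)}\le\mathbf V+CK^{-1/2}+L(I+J)^K2^{-b}$.*

**Proof.** Let $\delta=K^{-3/2}$. Choose three finite sets:

- a $\delta$-net of the ball of centre $x$ and radius $LT+1$, containing $x$;
- a $\delta$-net of $\Delta(I)$, containing the prior;
- a product grid of $Z$ with step at most $\delta$, containing $L\mathbf 1$.

Their product can be taken to have at most $(C/\delta)^{d+I+J}$ points. A *node at step $k$* is a point $(y,\tilde p,z)$ of this product with $(\tilde p,z)\in\mathcal C_k(y)$. By Lemmas 5.1 and 5.2, there is a node $(x,p,z^0)$ at step $0$ with $q\cdot z^0\le\mathbf V+CK^{-1/2}$.

For each node at a step $k<K$, Carathéodory's theorem gives a convex combination

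$$(\tilde p,z)=\sum_{s=1}^{I+J}\lambda_s(p^s,z^s),\qquad p^s\in\Delta(I),\quad(p^s,z^s)\in\mathcal D_k(y).$$

Let $\mu_s$ be a measure witnessing that $(p^s,z^s)\in\mathcal D_k(y)$.

At this node, type $i$ draws the signal $s$ with probability $\lambda_sp_i^s/\tilde p_i$, or $\lambda_s$ if $\tilde p_i=0$. He uses the signal part of his current draw for this, and he plays $\mu_s$ on the block.

He then rounds $y+hf(y,\mu_s,\nu_k)$ and $p^s$ to net points $\hat y$ and $\hat p$. The guide never leaves the ball, because $K\delta\le1$. By Lemma 5.1 there is a node $(\hat y,\hat p,\hat z)$ at step $k+1$ with $\hat z\le z^s+C\delta\mathbf 1$. He moves to the first such node in a fixed order.

Fix $j$, a nonrandom $\beta$, and all the action parts. The play then depends only on the signals, in the same way for every type, so it forms a finite tree. At a vertex of this tree with node $(y,\tilde p,z)$ at step $k$, let $e_i$ be the expectation of $g_{ij}(y_K)$ when type $i$ continues from that vertex. We claim that

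$$\sum_i\tilde p_ie_i\le z_j+C(K-k)\delta .$$

For $k=K$ this is the definition of $\mathcal C_K$. For $k<K$, let $e_i^s$ be the corresponding quantities after signal $s$. Then

$$\sum_i\tilde p_ie_i=\sum_s\lambda_s\sum_ip_i^se_i^s .$$

Replacing $p^s$ by $\hat p$ costs at most $L\delta$, and the induction hypothesis together with $\sum_s\lambda_sz^s=z$ proves the claim.

By the claim at the root and Lemma 2.1, the strategy guarantees $\mathbf V+CK^{-1/2}+o(1)$ as $|\pi|\to0$. It needs to store only the current node and signal. This proves (i).

For (ii), generate all the signals from one uniform variable $\vartheta\in[0,1)$, as in the interval algorithm of [HH]. At each step, cut the current interval in proportion to the probabilities of the signals and keep the piece containing $\vartheta$. The law of the play is unchanged. All nodes and signals can now be recomputed from $i$, $\vartheta$ and the past of $v$.

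With $i$, $\beta$ and the action parts fixed, $y_K$ is constant on each of at most $(I+J)^K$ intervals of values of $\vartheta$. Replace $\vartheta$ by a uniform point of $2^{-b}\{0,\dots,2^b-1\}$. This gives a strategy with a $b$-bit seed. The probability of each interval changes by at most $2^{-b}$, and Lemma 2.1 still applies. $\Box$

## 6 The case of a seed

A seed is an enlargement of the type. If type $i$ draws his seed with law $\rho_i$, his strategy is a memoryless strategy in the game with types $(i,\kappa)$, prior $p_i\rho_i(\kappa)$ and costs $g_{ij}$. All values are $L$-Lipschitz in the prior, so the convergence in Theorem 4.1 is uniform in $\rho$. Therefore

$$\mathbf W_b:=\lim_{|\pi|\to0}W^\pi_{\mathrm{seed}(b)}\tag{6.1}$$

exists. It is the minimum over $\rho$ of (1.1) for the enlarged game.

We now construct games in which $\mathbf W_b-\mathbf V$ is large. Let $M$ be a positive even integer and $N=1200M$. The game $\Gamma_M$ has $T=1$, $d=3$, $x=0$, $J=1$, and two equally likely types $i\in\{0,1\}$. The actions are

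$$u=(m,\psi),\quad m\in\{0,\dots,N\},\quad\psi:\{0,\dots,M\}\to\{-1,0,1\},$$

$$v=(n,\phi),\quad n\in\{0,\dots,M\},\quad\phi:\{0,\dots,N\}\to\{-1,0,1\}.$$

The dynamics and the costs are

$$f=\Big(\tfrac1N\mathbf 1_{\{m+n\text{ odd}\}}-\phi(m)\tfrac mN-\psi(n)\tfrac nM,\ \ \phi(m),\ \ \psi(n)\Big),\qquad g_i(x)=x_1+ix_2+x_3^+ .$$

Truncating $g_i$ at $\pm5$ affects neither the game nor the schemes started from $0$, and it gives (A) with $L=5$. We compute with the untruncated costs.

Player 1 announces a probability $m/N$ for type 1, and Player 2 announces a slope $n/M$ for $x_3^+$. Each bets against the announcement of the other, as in a calibration test. Player 1 wants the parities to agree. To change parity he must move the belief of his opponent, and he can be forced to do so about $M^2$ times.

**Lemma 6.1.** *In $\Gamma_M$, $\ W^\pi\le\frac1{16N}+4N|\pi|$.*

**Proof.** Let $\eta=1/(4N)$. Let $\Psi$ be the primitive, vanishing at $-\infty$, of the projection of $\frac12+x/\eta$ onto $[0,1]$. Then $\Psi(x)\ge x^+$ and $\Psi(0)=\eta/8$.

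Player 1 starts with $m=N/2$. At the beginning of each cell he computes $\theta=\Psi'(X_3)$ and sets $\psi(n)=\operatorname{sign}(n/M-\theta)$. If $0<m<N$ and there is an $n$ with $m+n$ odd and $|\theta-n/M|<1/N$, he moves $m$ by $\pm1$. The probability of moving up is

$$\frac{m+1}{2m}\ \text{ for type }1,\qquad\frac{N-m-1}{2(N-m)}\ \text{ for type }0 .$$

He then uses $(m,\psi)$ on the cell.

Fix a nonrandom strategy of Player 2. By Bayes' rule, given the successive values of $m$, the probability of type 1 is $m/N$, and each move is up or down with probability $1/2$. In particular $E[\phi(m)(i-m/N)]=0$ at almost every time.

At most one $n$ satisfies $|\theta-n/M|<1/N$. So, after the update,

$$\tfrac1N\mathbf 1_{\{m+n\text{ odd}\}}-|\theta-n/M|\le\tfrac1N\mathbf 1_{\{m\in\{0,N\}\}}\quad\text{for every }n.$$

Since $|\Psi'(X_3)-\theta|\le|\pi|/\eta$ on the cell,

$$\frac d{dt}\big(X_1+iX_2+\Psi(X_3)\big)\le\frac1N\mathbf 1_{\{m\in\{0,N\}\}}+\phi(m)\Big(i-\frac mN\Big)+\frac{|\pi|}\eta .\tag{6.2}$$

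Two consecutive moves are caused by values of $n$ of opposite parity. Between them $\theta$ changes by at least $1/M-2/N\ge1/(2M)$, which takes time at least $\eta/(2M)$. There are thus at most $1+8MN\le9MN$ moves.

As $m$ is a martingale with unit steps, it reaches $\{0,N\}$ with probability at most $9MN/(N/2)^2\le1/32$. Integrating (6.2), the cost is at most $\eta/8+1/(32N)+4N|\pi|$. $\Box$

The next proof controls the variation of the belief by its variance and by an entropy. This is in the spirit of Neyman's bound [N], but the number of stages does not enter.

**Lemma 6.2.** *If $M\ge38400\sqrt{b+1}$, then $\mathbf W_b\ge\frac1{8N}$ in $\Gamma_M$.*

**Proof.** Let $P$ be the prior on the enlarged types $(i,\kappa)$. By continuity we may assume that it has full support. For a nonempty set $S$ of enlarged types, let $\bar p_S=P(i=1\mid S)$, and let $\operatorname{Ent}(S)$ be the entropy in bits of $P(\cdot\mid S)$. With $\gamma=2\sqrt{b+1}$, put

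$$B(S)=\gamma\,\bar p_S(1-\bar p_S)+\frac{\operatorname{Ent}(S)}{2\gamma}.$$

For the full set, $B\le\sqrt{b+1}$.

Split $S$ into $S'$ and $S''$, and put $\lambda=P(S'\mid S)$ and $\Delta=|\bar p_{S'}-\bar p_{S''}|$. On average, $\bar p(1-\bar p)$ drops by $\lambda(1-\lambda)\Delta^2$. The entropy drops on average by the binary entropy of $\lambda$, which is at least $2\lambda(1-\lambda)$. Since $\gamma\Delta^2+1/\gamma\ge2\Delta$,

$$B(S)-\lambda B(S')-(1-\lambda)B(S'')\ge2\lambda(1-\lambda)\Delta=\lambda|\bar p_{S'}-\bar p_S|+(1-\lambda)|\bar p_{S''}-\bar p_S|.\tag{6.3}$$

For $0\le n\le M$, let $\omega_n(S)=\operatorname{dist}(N\bar p_S,\,n+2\mathbf Z)\in[0,1]$. Note that $\omega_{n\pm1}=1-\omega_n$. Define

$$e(S,n)=\frac{(n-M/2)^2+2(1-\omega_n(S))+2NB(S)}{(M/2)^2}\ \ge0 .$$

The distance $\omega_n$ is $N$-Lipschitz in $\bar p_S$, so (6.3) gives

$$e(S,n)\ge\lambda e(S',n)+(1-\lambda)e(S'',n).\tag{6.4}$$

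Let $\xi_{S,n}=(1,\bar p_S,n/M)$. The action $(n,\phi)$ with $\phi(m)=\operatorname{sign}(\bar p_S-m/N)$ shows that

$$H(\xi_{S,n})\ge\min_m\Big\{\tfrac1N\mathbf 1_{\{m+n\text{ odd}\}}+\big|\bar p_S-\tfrac mN\big|\Big\}\ge\frac{\omega_n(S)}N .\tag{6.5}$$

On an affine function with gradient $\xi$, the operator $\mathcal T^-$ adds $hH(\xi)$. The function $P(S)\,\xi_{S,n}\cdot y$ is additive in $S$ and lies below the terminal datum. Hence (3.1) and (6.5) give

$$\Phi^-_{S,k}(y)\ge P(S)\,\xi_{S,n}\cdot y.\tag{6.6}$$

We improve this, by induction on $|S|$, to

$$\Phi^-_{S,k}(y)\ge P(S)\Big[\xi_{S,n}\cdot y+\frac{1-kh-e(S,n)}{4N}\Big]\quad\text{for all }k,\ n,\ y.\tag{6.7}$$

There are three cases.

- If $n\in\{0,M\}$, then $e(S,n)\ge1$, and (6.7) follows from (6.6).
- If $\omega_n(S)\ge1/4$, use backward induction on $k$. The inequality holds at $k=K$. By (6.5), it is preserved by $\mathcal T^-$. By (6.4) and the hypothesis for smaller sets, it holds for the obstacle.
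- If $0<n<M$ and $\omega_n(S)<1/4$, then $\omega_{n\pm1}(S)>3/4$, so (6.7) is already known for $n+1$ and $n-1$. Average these two inequalities. The vector $\xi_{S,n}$ is affine in $n$, and
$$e(S,n)-\tfrac12\big(e(S,n+1)+e(S,n-1)\big)=\frac{1-4\omega_n(S)}{(M/2)^2}>0 .$$

Finally take the full set, $n=M/2$, $k=0$ and $y=0$. Then $e\le16N\sqrt{b+1}/M^2\le1/2$, so the right side of (6.7) is at least $1/(8N)$. Let $K\to\infty$ and use Proposition 3.1. $\Box$

We can now state our second main result.

**Theorem 6.1** (Seed). *(i) Under (A), the limit (6.1) exists and, for all $b\ge1$,*

$$0\le\mathbf W_b-\mathbf V\le C\sqrt{\frac{\log(I+J)}b},$$

*where $C$ depends only on $L$ and $T$.*

*(ii) There is an absolute constant $c>0$ with the following property. For every $b\ge1$, some game with $L=5$, $T=1$, $d=3$, $I=2$, $J=1$ and finite action sets satisfies $\mathbf W_b-\mathbf V\ge c/\sqrt b$.*

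*(iii) There is one game satisfying (A), with $d=5$, $I=2$ and $J=1$, and a constant $c>0$, such that for all $b\ge1$,*

$$\mathbf W_b-\mathbf V\ge\frac c{\sqrt b\,\log^2(b+1)}.$$

**Proof.** (i) Apply Proposition 5.1(ii) with $K=\lfloor b/(2\log_2(I+J))\rfloor$. If $K=0$, the trivial bound $2L$ suffices.

(ii) Take the least even $M\ge38400\sqrt{b+1}$. Lemmas 6.1 and 6.2 give $\mathbf W_b-\mathbf V\ge1/(16N)$.

(iii) We let Player 2 choose $M$. Let $f^r$ be the dynamics of $\Gamma_{2^r}$, $r\ge1$, and let $N_r=1200\cdot2^r$. Let $\chi_r$ be 1-Lipschitz tent functions of heights $1/(4r^2)$, with disjoint supports in $[0,1]$. Put $w(t)=\max\{6t(1-t),0\}$, whose integral is $1$.

The horizon is $2$, and the state $(t,y,x)\in\mathbf R^5$ starts at $0$. Each player chooses an action $u^r$ or $v^r$ in every $\Gamma_{2^r}$, and Player 2 also chooses $v^0\in[0,1]$. The action sets are compact products. Set

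$$\dot t=1,\qquad\dot y=w(t)v^0,\qquad\dot x=w(t-1)\sum_r\chi_r(y)f^r(u^r,v^r),$$

$$g_i=x_1+ix_2+x_3^+-\sum_r\frac{\chi_r(y)}{16N_r}.$$

After truncation of the costs outside the reachable set, (A) holds. Since the limits $\mathbf V$ and $\mathbf W_b$ exist, we may use partitions containing $1$.

At time $1$, the value of $y$ is frozen and known to Player 1. If $\chi_r(y)>0$, the rest of the game is $\Gamma_{2^r}$ after a time change that at most doubles the mesh. Its cost is reduced by $1/(16N_r)$ and then multiplied by $\chi_r(y)$.

Let Player 1 use a fixed control up to time $1$, and then the strategy of Lemma 6.1. The expected cost is at most $\sup_r r^{-2}\min(8N_r|\pi|,5)$, which tends to $0$. Hence $\mathbf V\le0$.

Against a $b$-bit seed, Player 2 steers $y$ to the peak of $\chi_r$, where $r$ is the least integer with $2^r\ge38400\sqrt{b+1}$. Lemma 6.2 gives $\mathbf W_b\ge1/(64r^2N_r)$, which is the required bound. $\Box$

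**Remark 6.1.** Nonrandom replies are memoryless, so restricting Player 2 as well does not change $\mathbf W_0$. It can only decrease the lower value. Hence, in the games of (ii) and (iii), the game between two memoryless players has no limit value.

## 7 The case of a register

Proposition 5.1(i) shows that rewriting reduces the loss to an exponentially small one. For a lower bound we need a new example, since a player with a register might learn what he has forgotten from the reactions of his opponent. We build a game in which the mere threat of a reaction forces him to produce a nearly uniform random time, which he must later report. The gradual revelation involved is of the kind studied in [CR].

Let $w$ be as in Section 6 and let $\sigma(t)=\int_0^tw$. Take $T=2$, $U=\{0,1\}$, $V=[-1,1]$, $J=1$, and two equally likely types $i\in\{0,1\}$. The state $(t,y,a_0,a_1)$ starts at $0$ and follows

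$$\dot t=1,\qquad\dot y=\big(w(t)-w(t-1)\big)u,$$

$$\dot a_0=w(t)\big(1-u-(1-\sigma(t))v\big),\qquad\dot a_1=w(t)uv .$$

The costs are $g_0=2a_0$ and $g_1=2(a_1+|y|)$, truncated outside the reachable set.

On $[0,1]$ we use the time variable $s=\sigma(t)$ and put $Y_s=\int_0^su$. We also put $Y'=\int_1^2w(t-1)u_t\,dt$. With $E_i$ denoting expectation under type $i$, the expected cost is

$$E_0\int_0^1\big(1-u_s-(1-s)v_s\big)ds+E_1\Big[\int_0^1u_sv_s\,ds+|Y_1-Y'|\Big].\tag{7.1}$$

**Lemma 7.1.** *In this game $\mathbf V\le0$. If $b\ge0$, $\Delta=2^{-b}/100$ and $|\pi|\le\Delta/2$, then $W^\pi_{\mathrm{reg}(b)}\ge\Delta^3$.*

**Proof.** Let type 0 use $u\equiv1$. Let type 1 draw $\vartheta$ uniformly in $[0,1]$, use $u_s=\mathbf 1_{\{s<\vartheta\}}$, and then arrange that $Y'=\vartheta$. Fix a nonrandom strategy of Player 2, and let $v^\circ$ be its reply to $u\equiv1$. The two terms of (7.1) equal $-\int_0^1(1-s)v^\circ_sds$ and $\int_0^1(1-s)v^\circ_sds$. Hence $\mathbf V\le0$.

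Now suppose that strategies with a $b$-bit register guarantee $\Delta^3$. In the rest of the proof, $P_i$ and $E_i$ refer to the play against the constant control $v\equiv\Delta^2$.

*Step 1. The constant control.* By (7.1),

$$E_0[1-Y_1]+\Delta^2\big(E_1Y_1-\tfrac12\big)+E_1|Y_1-Y'|\le\Delta^3 .$$

It follows that

$$E_0[1-Y_1]\le2\Delta^2,\qquad E_1|Y_1-Y'|\le2\Delta^2,\qquad E_1Y_1\le\tfrac12+\Delta.\tag{7.2}$$

*Step 2. The threat.* Let $s_0\le1-\Delta$ be the image under $\sigma$ of a point of $\pi$, and let $A=\{Y_{s_0}\ge s_0-\Delta\}$. Consider the following strategy of Player 2. He uses $v=\Delta^2$ up to $s_0$. On $A$ he then uses $v=-1$ during $[s_0,s_0+\Delta]$. At all other times he uses $v=0$.

Whatever Player 1 does after $s_0$, (7.1) gives

$$\Delta^3\ge-\Delta^2+\Delta(1-s_0-\Delta)P_0(A)-\Delta P_1(A).$$

Since $s_0-Y_{s_0}\le1-Y_1$, Markov's inequality and (7.2) give $P_0(A)\ge1-2\Delta$. Therefore $P_1(A)\ge1-s_0-5\Delta$.

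The images of the points of $\pi$ are at most $\Delta$ apart. For $s\le1-3\Delta$ we can thus choose $s_0\in[s+\Delta,s+2\Delta]$, and we obtain

$$P_1(Y_1\ge s)\ge1-s-7\Delta .$$

For larger $s$ this inequality is trivial. Combined with the last bound in (7.2), it yields

$$\int_0^1\big|P_1(Y_1\ge s)-(1-s)\big|\,ds\le15\Delta.\tag{7.3}$$

*Step 3. The report.* Let $t^*$ be the first point of $\pi$ with $t^*\ge1$, and let $\kappa$ be the content of the register at that time. The interval $[1,t^*]$ contributes at most $\Delta$ to $Y'$. Since $v$ is deterministic, the rest of $Y'$ is independent of $Y_1$ given $\kappa$.

Let $F$ be the set of conditional means of this remainder given $\kappa$. It has at most $2^b$ points. Jensen's inequality and (7.3) give

$$E_1|Y_1-Y'|\ge E_1\operatorname{dist}(Y_1,F)-\Delta\ge\int_0^1\operatorname{dist}(s,F)\,ds-16\Delta\ge\frac{2^{-b}}4-16\Delta=9\Delta .$$

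Here we used that $\{s:\operatorname{dist}(s,F)\le r\}$ has measure at most $2^{b+1}r$. This contradicts (7.2). $\Box$

**Theorem 7.1** (Register). *(i) Under (A), for all $b\ge0$,*

$$\limsup_{|\pi|\to0}W^\pi_{\mathrm{reg}(b)}-\mathbf V\le C\,2^{-b/(3(d+I+J))},$$

*where $C$ depends only on $L$ and $T$.*

*(ii) There is one game satisfying (A), with $d=4$, $I=2$ and $J=1$, such that for all $b\ge0$,*

$$\liminf_{|\pi|\to0}W^\pi_{\mathrm{reg}(b)}-\mathbf V\ge10^{-6}\,8^{-b}.$$

**Proof.** For (i), take the largest $K$ allowed in Proposition 5.1(i). If there is none, the trivial bound $2L$ suffices. Part (ii) is Lemma 7.1. $\Box$

In particular, in the game of Theorem 6.1(iii), a limit loss of at most $\varepsilon$ requires a seed of at least $c\,\varepsilon^{-2}\log^{-4}(1/\varepsilon)$ bits for small $\varepsilon$. A register of $O(\log(1/\varepsilon))$ bits is enough in the same game.

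## 8 The case of unknown dynamics

Suppose that each pair $(i,j)$ has its own initial point $x_{ij}$ and its own dynamics $f_{ij}$ satisfying (A), and that the players still observe only the controls. As in [BQRX, Section 7], we stack the $IJ$ trajectories into a single state. The resulting game is of the form studied above, in dimension $dIJ$ and with constant $L\sqrt{IJ}$. This gives the following.

**Corollary 8.1.** *With asymmetric information on the dynamics, Theorems 4.1, 6.1(i) and 7.1(i) hold for the stacked system, with $d$ replaced by $dIJ$ and $L$ by $L\sqrt{IJ}$.*

**Remark 8.1.** Some questions remain open. The two exponents in Theorem 7.1 do not match, and we have not shown that $W^\pi_{\mathrm{reg}(b)}$ converges. We do not know whether the logarithmic factor in Theorem 6.1(iii) can be removed. We have also not treated a window of fixed positive length, or a forgetful player who observes the state and might use it to store information.
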